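# A Short Proof of the Double Descent Formula for Rank One Denoising and the Role of Small Noise Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

Sonthalia & Nadakuditi (2023) give an asymptotic formula for the generalization error of a least squares denoiser trained on rank one data. We give a short proof of it. Rotating the samples places the whole signal in one training point. The denoiser can then be written down directly, and the formula follows from the limits of two $2\times2$ matrices that do not involve the signal strength. The original hypotheses, read literally, are not enough, since one small singular value of the noise can change the answer. We identify the missing conditions and show that they are necessary as well as sufficient. The proof therefore covers every noise distribution in the original class for which the theorem is true.

## 1 Introduction

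A denoiser is often trained by corrupting clean data and fitting a map that undoes the corruption. For a linear map and data on a line, Theorem 1 of Sonthalia & Nadakuditi (2023) gives the resulting test error. The formula has a pole where the number of samples equals the dimension, which explains sample-wise double descent in this model.

The difficulty is that the denoiser contains the pseudoinverse of signal plus noise. The original proof expands it with two formulas of Meyer (1973) and then expands the error into traces. It finds the mean and variance of seven random scalars, using four negative moments of the Marchenko-Pastur law.

We avoid these expansions by using the symmetry of the noise *before* solving the least squares problem. After a rotation, one sample carries the signal and all the others are pure noise with target zero.

**Contributions.**

1. We prove the formula on both sides of the interpolation threshold, for general bi-invariant noise, with the original range of signal strengths and the original error terms. The tools are the Sherman-Morrison identity, Chebyshev's inequality and a domination argument (Section 5 and Appendix B).
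2. We show by example that the literal statement is false, and we prove that the conditions we add are exactly those under which it is true. These complements (Appendices A and C) are not used in the proof of the formula.

### 1.1 Related work

The closest work after the original paper is Kausik et al. (2023). They treat data of any fixed rank, again by expanding the pseudoinverse and computing means and variances term by term. Ghane et al. (2026) study linear denoisers with the convex Gaussian min-max theorem. They assume Gaussian noise, an invertible data covariance and more samples than dimensions, so their setting does not contain this one.

Our ingredients are classical. Rotating a sample so that its mean lies in one observation is standard in multivariate analysis (Anderson, 2003). The two cases of Equation 8 are versions of the link between least squares and Fisher's discriminant (Duda et al., 2001) and of the maximal data piling direction (Ahn & Marron, 2010). Holzmüller (2021) uses the relation between inverse Gram matrices and distances to subspaces to study double descent. Mourtada (2022) studies how small eigenvalues affect the expected risk of least squares. Step 1 below is the decomposition of Sonthalia & Nadakuditi (2023), which we derive again.

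## 2 Problem Set Up

Let $X_{trn}\in\mathbb R^{M\times N}$ and $X_{tst}\in\mathbb R^{M\times N_{tst}}$ hold clean data in their columns. Their noisy versions are $Y_{trn}=\theta_{trn}X_{trn}+A_{trn}$ and $Y_{tst}=\theta_{tst}X_{tst}+A_{tst}$. The denoiser is the minimum norm least squares solution

$$W=\theta_{trn}X_{trn}Y_{trn}^\dagger, \tag{1}$$

and its generalization error is

$$R=\frac1{N_{tst}}\,\mathbb E\,\|\theta_{tst}X_{tst}-WY_{tst}\|_F^2 . \tag{2}$$

**We want the asymptotics of $R$ as $M,N\to\infty$ with $c=M/N\neq1$ fixed.**

We abbreviate $\theta=\theta_{trn}$ and $A=A_{trn}$. Limits of random variables are in probability, and $o_P(1)$ denotes a variable tending to zero. Constants $C$ do not depend on $N$. A sequence $Z_N\ge0$ is called *uniformly integrable* if $\lim_{L\to\infty}\limsup_N\mathbb E[Z_N;Z_N>L]=0$.

## 3 Theoretical Problem Assumptions

Sections 3.1 and 3.2 restate the hypotheses of the original theorem. Section 3.3 gives the conditions that it leaves out.

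### 3.1 Assumptions about the data

**Assumption 1.** *We have $X_{trn}=uv_{trn}^T$ and $X_{tst}=uv_{tst}^T$ for unit vectors $u,v_{trn},v_{tst}$. The scalars $\theta,\theta_{tst}\ge0$ satisfy $\theta=O(\sqrt N)$ and $\theta_{tst}=O(\sqrt{N_{tst}})$.*

The singular values $\sigma_1^{trn},\sigma_1^{tst}$ in the original statement equal one under its normalization, so we omit them.

### 3.2 Assumptions about the noise

**Assumption 2.** *The matrices $A$ and $A_{tst}$ are independent. Each has centered, uncorrelated entries of variance $1/M$ and has full rank almost surely. Each is bi-invariant: multiplying it on either side by a fixed orthogonal matrix preserves its law.*

**Assumption 3.** *The empirical eigenvalue distribution of $cAA^T$ converges weakly in probability to the Marchenko-Pastur law $(1-1/c)^+\delta_0+\nu$, where*

$$d\nu(x)=\frac{\sqrt{(c_+-x)(x-c_-)}}{2\pi cx}\,dx\quad\text{on }[c_-,c_+],\qquad c_\pm=(1\pm\sqrt c)^2 .$$

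The factor $c$ in $cAA^T$ is the normalization that corresponds to entries of variance $1/M$.

### 3.3 Conditions on the small eigenvalues

Let $n=\min(M,N)$, and let $\lambda_1,\dots,\lambda_n$ be the nonzero eigenvalues of $S=AA^T$. Put $J=1$ if $c>1$ and $J=2$ if $c<1$. When $c<1$, also put

$$K=S^{-1},\qquad q=u^TKu,\qquad \rho=q+\frac1N,\qquad \Gamma=\frac{\|Ku\|^2}{\rho^2}+\frac{\operatorname{Tr}K}{M\rho}. \tag{3}$$

**(C1)** *For some $\varepsilon>0$, we have $\frac1n\sum_{\lambda_i<\varepsilon}\lambda_i^{-J}\to0$.*

**(C2)** *If $c<1$, then $\Gamma$ is uniformly integrable.*

By bi-invariance, both conditions concern only the law of the noise spectrum. The first holds whenever $\lambda_{\min}$ stays away from zero with probability tending to one. The second is a weak form of a bound on the condition number. Indeed, $\|Ku\|^2\le q/\lambda_{\min}$ and $1/q\le u^TSu$, so

$$\Gamma\le\frac{2\,u^TSu}{\lambda_{\min}}\le\frac{2\lambda_{\max}}{\lambda_{\min}} . \tag{4}$$

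## 4 Theoretical Results and Consequences

Define the bounded functions

$$\mathcal B(\theta)=\begin{cases}\dfrac1{(1+c\theta^2)^2}&c<1\\[2ex]\dfrac1{(1+\theta^2)^2}&c>1\end{cases}\qquad\qquad\mathcal V(\theta)=\begin{cases}\dfrac{c^2(\theta^2+\theta^4)}{(1+c\theta^2)^2(1-c)}&c<1\\[2ex]\dfrac{c\,\theta^2}{(1+\theta^2)(c-1)}&c>1.\end{cases} \tag{5}$$

**Theorem 1.** *Let the noise satisfy Assumptions 2 and 3. If (C1) and (C2) hold, then for all data satisfying Assumption 1,*

$$R=\frac{\theta_{tst}^2}{N_{tst}}\,\mathcal B(\theta)+o\!\left(\frac{\theta_{tst}^2}{N_{tst}}\right)+\frac{\mathcal V(\theta)}M+o\!\left(\frac1M\right). \tag{6}$$

*Conversely, if Equation 6 holds for all such data, then (C1) and (C2) hold.*

Equation 6 is the conclusion of the original theorem. The converse shows that no valid version of that theorem admits more of the original noise class.

### 4.1 Noise Distributions

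The standard examples meet the conditions.

**Proposition 1** (Proof in Appendix A)**.** *Gaussian noise satisfies (C1) and (C2). Condition (C1), which is the only one needed for $c>1$, also holds for $A=O_1ZO_2/\sqrt M$. Here $O_1,O_2,Z$ are independent, $O_1,O_2$ are Haar orthogonal, and $Z$ has i.i.d. entries from a fixed atomless law with mean zero, variance one and finite fourth moment.*

However, the conditions do not follow from the original hypotheses.

**Proposition 2** (Proof in Appendix A)**.** *For every $c\ne1$ there is noise that satisfies Assumptions 2 and 3 and violates (C1). For $c>1$, $\theta=1$ and $\theta_{tst}^2=N_{tst}$, this noise has $R\to0$, whereas Equation 6 predicts $R\to1/4$.*

The original argument needs such conditions at two points. Its Lemma 5 passes from weak convergence to convergence of negative moments. Its final step replaces random denominators by their means inside an expectation.

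## 5 Proof of Theorem 1

We derive Equation 6 in four steps. The two lemmas are proved in Appendix B, and the converse is proved in Appendix C. If $\theta=0$, then $W=0$ and the formula is exact, so we assume $\theta>0$.

### 5.1 Step 1: Reduce to a single vector

By Equation 1, $W=uw^T$, where $w$ is the shortest minimizer of $\|\theta v_{trn}-Y_{trn}^Tw\|$. The test residual is

$$\theta_{tst}X_{tst}-WY_{tst}=u\big(\theta_{tst}(1-u^Tw)v_{tst}-A_{tst}^Tw\big)^T.$$

The matrix $A_{tst}$ is centered and independent of $w$, and $\mathbb E[A_{tst}A_{tst}^T]=(N_{tst}/M)I$. Hence

$$R=\frac{\theta_{tst}^2}{N_{tst}}\,\mathbb E(1-u^Tw)^2+\frac1M\,\mathbb E\|w\|^2 . \tag{7}$$

### 5.2 Step 2: Put the signal in one sample

Choose an orthogonal $O$ with $Oe_1=v_{trn}$. Replacing $(Y_{trn},v_{trn})$ by $(Y_{trn}O,e_1)$ does not change $w$, and $AO$ has the law of $A$. So we may take $v_{trn}=e_1$.

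Write $A=[\,a\ \ A_0\,]$, where $a$ is the first column, and let $y=\theta u+a$. The training loss becomes

$$(\theta-y^Tw)^2+\|A_0^Tw\|^2 .$$

- **If $c<1$,** let $Q=(A_0A_0^T)^{-1}$. The normal equation $(Q^{-1}+yy^T)w=\theta y$ has the solution $\theta Qy/(1+y^TQy)$.
- **If $c>1$,** let $Q$ be the orthogonal projection onto $\ker A_0^T$. The loss vanishes exactly when $w=Qw$ and $(Qy)^Tw=\theta$. The shortest such vector is $\theta Qy/(y^TQy)$.

These expressions are defined almost surely. A singular $A_0A_0^T$ in the first case would put $e_1$ in the row space of $A$. Having $Qy=0$ in the second would put $u$ in its column space. In each case the space is a uniformly random proper subspace, so the event is null.

With $\iota=1$ for $c<1$ and $\iota=0$ for $c>1$, we have shown that

$$w=\frac{\theta\,Qy}{\iota+y^TQy},\qquad y=\theta u+a. \tag{8}$$

### 5.3 Step 3: Take the limit

Measured by $Q$ or $Q^2$, the vectors $u$ and $a$ become orthogonal and equally long.

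**Lemma 1.** *Under Assumptions 2 and 3 and (C1), for $j=1,2$,*

$$\begin{pmatrix}u^TQ^ju&u^TQ^ja\\a^TQ^ju&a^TQ^ja\end{pmatrix}\to\kappa_jI_2,\qquad(\kappa_1,\kappa_2)=\begin{cases}\left(\frac c{1-c},\ \frac{c^2}{(1-c)^3}\right)&c<1\\[1ex]\left(\frac{c-1}c,\ \frac{c-1}c\right)&c>1.\end{cases}$$

The lemma does not involve $\theta$. So, with $s=\theta^2/(1+\theta^2)$, we have uniformly in $\theta$

$$\frac{y^TQ^jy}{1+\theta^2}=\kappa_j+o_P(1),\qquad\frac{\theta\,u^TQy}{1+\theta^2}=s\kappa_1+o_P(1).$$

Since $\kappa_1>0$, Equation 8 gives

$$u^Tw=\frac{s\kappa_1}{\iota(1-s)+\kappa_1}+o_P(1),\qquad\|w\|^2=\frac{s\kappa_2}{(\iota(1-s)+\kappa_1)^2}+o_P(1).$$

For $c>1$, the two fractions are $s$ and $sc/(c-1)$. For $c<1$, we have $1-s+\kappa_1=\frac{1+c\theta^2}{(1-c)(1+\theta^2)}$, so they are $c\theta^2/(1+c\theta^2)$ and $\mathcal V(\theta)$. In both cases,

$$(1-u^Tw)^2=\mathcal B(\theta)+o_P(1),\qquad\|w\|^2=\mathcal V(\theta)+o_P(1). \tag{9}$$

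### 5.4 Step 4: Take expectations

**Lemma 2.** *Under Assumptions 1 and 2 and (C2), $\|w\|^2$ is uniformly integrable.*

Then $(1-u^Tw)^2\le2+2\|w\|^2$ is uniformly integrable too. Hence both errors in Equation 9 tend to zero in $L^1$. Substituting into Equation 7 gives Equation 6. $\square$

## 6 Conclusion

The rank one denoiser is equivalent to a denoiser trained on one informative point $\theta u+a$ and $N-1$ points of pure noise. The pure noise points determine a quadratic form in which $u$ and $a$ are asymptotically orthogonal and equally long, and this fixes the whole dependence of the error on $\theta$. Within the original noise class, the resulting formula holds precisely when the small eigenvalues obey (C1) and (C2).

## A Noise Examples

**Proof of Proposition 1.** Let $G$ be an $n\times(n+p)$ standard Gaussian matrix with $p\ge4$. Halko et al. (2011, Proposition 10.4) show that

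$$\mathbb P\left(\|G^\dagger\|\ge\frac{e\sqrt{n+p}}{p+1}\,t\right)\le t^{-(p+1)}\qquad(t\ge1).$$

With $p=|M-N|$, Gaussian noise therefore has $\mathbb P(\lambda_{\min}^{-1}\ge Ct^2)\le t^{-(p+1)}$. This gives (C1) and $\mathbb E\lambda_{\min}^{-4}=O(1)$. Since $u^TSu\sim\chi^2_N/M$, Equation 4 and Cauchy-Schwarz give $\mathbb E\Gamma^2=O(1)$, which implies (C2).

For the second family, Bai & Yin (1993) prove under the stated moment hypotheses that $\lambda_{\min}\to c_-/c>0$. This gives (C1). $\square$

**Proof of Proposition 2.** Take Gaussian noise and replace its least singular value by $1/n$, keeping the singular vectors. Multiply the result by the deterministic constant that restores $\mathbb E\|A\|_F^2=N$. The replacement changed this mean by $O(1)$, so the constant tends to one.

The new matrix is bi-invariant and has full rank. Invariance under signed permutations makes its entries centered and uncorrelated with a common variance, which must be $1/M$. Moving one eigenvalue does not affect Assumption 3. The eigenvalue of order $n^{-2}$ violates (C1).

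Now let $c>1$ and $\theta=1$. The altered right singular vector $\omega$ is uniform on the sphere, so

$$(A^TA)^{-1}_{11}\ge(1+o(1))\,n^2\omega_1^2\to\infty.$$

In the case $c>1$ of Appendix B.2 we now get $a^TQa\to0$, while the limits $u^TQu\to1-1/c$ and $u^TQa\to0$ are unchanged. Equation 8 gives $u^Tw\to1$. Lemma 2 and Equation 7 then give $R\to0$. $\square$

## B Proofs

### B.1 Two standard facts

**Lemma 3.** *Let $H\succeq0$ be a random $d\times d$ matrix whose law is invariant under orthogonal conjugation, and let $e$ be a fixed unit vector. If $\operatorname{Tr}H/d\to m$ and $\|H\|/d\to0$ as $d\to\infty$, then $e^THe\to m$.*

*Proof.* The variable $e^THe$ has the law of $g^THg/\|g\|^2$, where $g$ is an independent standard Gaussian vector. Given $H$, the variable $g^THg/d$ has mean $\operatorname{Tr}H/d$ and variance $2\operatorname{Tr}H^2/d^2\le2\|H\|\operatorname{Tr}H/d^2\to0$. Apply Chebyshev's inequality and $\|g\|^2/d\to1$. $\square$

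Condition (C1) survives when $\varepsilon$ is decreased, so we take $\varepsilon<\min(1,c_-/c)$. Put

$$t_j=\frac1n\sum_{\lambda_i<\varepsilon}\lambda_i^{-j},\qquad m_1=\frac c{|1-c|},\qquad m_2=\frac{c^2}{(1-c)^3}.$$

Then (C1) gives $t_j\to0$ for $1\le j\le J$.

**Lemma 4.** *Let Assumption 3 hold and let $1\le j\le J$. Then $\frac1n\sum_{\lambda_i\ge\varepsilon}\lambda_i^{-j}\to m_j$. If $t_j\to0$, then also $\frac1n\sum_i\lambda_i^{-j}\to m_j$ and $\lambda_{\min}^{-j}/n\to0$.*

*Proof.* The empirical law of the $c\lambda_i$ tends to $\bar\nu$, the measure $\nu$ scaled to mass one. So the truncated average tends to $c^j\int x^{-j}d\bar\nu$. The substitution $x\mapsto(1-c)^2/x$ preserves $[c_-,c_+]$ and gives

$$\int x^{-j}\,d\bar\nu=|1-c|^{1-2j}\int x^{j-1}\,d\bar\nu .$$

The last integral is one for $j=1$. It is also one for $j=2$ and $c<1$, by the area of a half disc. The other claims follow by adding $t_j$, and from $\lambda_{\min}^{-j}/n\le t_j+\varepsilon^{-j}/n$. $\square$

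### B.2 Step 3: Proof of Lemma 1

**Case $c>1$.** Here $Q^2=Q$ is a uniformly random projection of rank $M-N+1$. Lemma 3 gives $u^TQu\to1-1/c$. The vector $Qa$ has a rotation invariant law, so $\mathbb E(u^TQa)^2\le\mathbb E\|a\|^2/M=1/M$. Finally, the Schur complement formula and Lemmas 3 and 4 give

$$a^TQa=\frac1{(A^TA)^{-1}_{11}}\to\frac1{m_1}=1-\frac1c .$$

**Case $c<1$.** Put $h=Ka$, $\delta=u^Th$ and $\tau=1-a^TKa$. Since $Q=(S-aa^T)^{-1}$, the Sherman-Morrison identity gives $Q=K+hh^T/\tau$. Thus

$$Qa=h/\tau,\qquad Qu=Ku+\delta h/\tau. \tag{10}$$

Apply Lemmas 3 and 4 to $K$ and $K^2$ at the vector $u$, and to $A^TKA$ and $A^TK^2A$ at $e_1$. The last two matrices have traces $M$ and $\operatorname{Tr}K$, and norms $1$ and $\|K\|$. We obtain

$$q\to m_1,\qquad\|Ku\|^2\to m_2,\qquad\tau\to1-c,\qquad\|h\|^2\to cm_1.$$

For the cross terms, let $\xi=K^{1/2}a$, so that $h=K^{1/2}\xi$ and $\tau=1-\|\xi\|^2$. The matrix $K^{1/2}A$ has orthonormal rows, and multiplying $A$ on the right by an independent Haar matrix preserves both its law and $S$. Hence, given $S$, the vector $\xi$ is distributed as the first $M$ coordinates of a uniform unit vector in $\mathbb R^N$. In particular $\mathbb E[hh^T\mid S]=K/N$, so

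$$\mathbb E[\delta^2\mid S]=\frac qN,\qquad\mathbb E[(u^TKh)^2\mid S]\le\|Ku\|^2\,\frac{\|K\|}N. \tag{11}$$

Therefore $\delta\to0$ and $u^TKh\to0$. By Equation 10, $\|Qu-Ku\|\to0$, and so $u^TQ^ju\to m_j$ and $u^TQ^ja\to0$ for $j=1,2$. The remaining entries are

$$a^TQa=\frac{1-\tau}\tau\to m_1,\qquad a^TQ^2a=\frac{\|h\|^2}{\tau^2}\to\frac{cm_1}{(1-c)^2}=m_2.\qquad\square$$

### B.3 Step 4: Proof of Lemma 2

In the ratios below, the chi-square variables are independent. We use $\mathbb E(\chi_k^2)^{-2}=1/((k-2)(k-4))$ for $k>4$.

**Case $c>1$.** Let $\Pi$ be the projection onto $\ker A^T$. Since $Q\succeq\Pi$ and $\Pi a=0$,

$$\|w\|^2=\frac{\theta^2}{y^TQy}\le\frac1{u^T\Pi u}\sim1+\frac{\chi^2_N}{\chi^2_{M-N}}.$$

The right side has second moment $O(1)$.

**Case $c<1$.** Put $\beta=1+\theta\delta$. Equation 10 gives

$$Qy=\theta Ku+\beta h/\tau,\qquad D:=1+y^TQy=\theta^2q+\beta^2/\tau. \tag{12}$$

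Thus $D\ge\beta^2/\tau$. Also $D\ge\max(1,\theta^2q)\ge\theta^2\rho/C$, because $\theta^2=O(N)$. Since $w=\theta Qy/D$, it follows that

$$\|w\|^2\le C\left(\frac{\|Ku\|^2}{\rho^2}+\frac{\|h\|^2}{\tau\rho}\right)\le C\,\Gamma Z,\qquad Z=1+\frac{M\,\xi^TK\xi}{\tau\operatorname{Tr}K}.$$

Condition on $S$ and diagonalize $K$. Then $Z-1$ is a convex combination of variables with the law of $M\chi^2_1/\chi^2_{N-M}$. So $\mathbb E[Z^2\mid S]\le C$ for large $N$. As $\Gamma$ is a function of $S$,

$$\mathbb E[\Gamma Z;\Gamma Z>L^2]\le\mathbb E[\Gamma Z;\Gamma>L]+\frac{\mathbb E[\Gamma Z^2]}L\le C\,\mathbb E[\Gamma;\Gamma>L]+\frac{C\,\mathbb E\Gamma}L .$$

By (C2), this tends to zero as $N\to\infty$ and then $L\to\infty$. $\square$

## C Necessity of the Conditions

Suppose that Assumptions 2 and 3 hold and that Equation 6 holds for all admissible data. Taking $\theta_{tst}=0$ and then $\theta_{tst}^2=N_{tst}$ in Equation 7 gives

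$$\mathbb E\|w\|^2=\mathcal V(\theta)+o(1),\qquad\mathbb Eb^2=\mathcal B(\theta)+o(1),\qquad\text{where }b=1-u^Tw.$$

Equations 8 and 10–12 need only Assumption 2. The same is true of the limit of $\tau$ and, for $c>1$, of the limits of $u^TQu$ and $u^TQa$. We use two further observations.

**(i)** Let $Z\ge0$ and let $z$ be a bounded deterministic sequence. If $Z\ge z-o_P(1)$ and $\mathbb EZ\le z+o(1)$, then $\mathbb E|Z-z|\to0$. This is Scheffé's argument: write $|Z-z|=(Z-z)+2(z-Z)^+$ and use bounded convergence.

**(ii)** Fix $0<\varepsilon<\min(1,c_-/c)$. Consider the form $u^TK^ju$ if $c<1$, or the form $(A^TA)^{-1}_{11}$ with $j=1$ if $c>1$. By Lemmas 3 and 4, it equals $m_j+T_j+o_P(1)$, where $T_j\ge0$ is the contribution of the eigenvalues below $\varepsilon$.

Given the spectrum, $T_j$ has the law of $\sum_{\lambda_i<\varepsilon}\lambda_i^{-j}\omega_i^2$ for a uniform unit vector $\omega\in\mathbb R^n$. Its conditional mean is $t_j$ and its conditional second moment is at most $3t_j^2$. By the Paley-Zygmund inequality, $T_j\ge t_j/2$ with conditional probability at least $1/12$. Hence $T_j\to0$ implies $t_j\to0$.

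### C.1 Condition (C1)

Take $\theta=1$. If $c>1$, then

$$\|w\|^{-2}=y^TQy=\frac1{m_1}+\frac1{m_1+T_1}+o_P(1).$$

So $\|w\|^2\ge m_1/2-o_P(1)$, and $m_1/2=\mathcal V(1)$. By (i), $\|w\|^2\to m_1/2$. This forces $T_1\to0$, and (ii) gives (C1).

If $c<1$, Equation 12 gives, for every $\theta$,

$$b=\frac\beta{\beta^2+\theta^2\tau q},\qquad b^2\le\frac1{\beta^2+\theta^2\tau q}=\frac1{\tau D}\le\frac1\tau. \tag{13}$$

Since $1/\tau\sim1+\chi^2_M/\chi^2_{N-M}$, the variable $b^2$ is uniformly integrable. Equation 11 gives $\delta=\sqrt q\,o_P(1)$. So at $\theta=1$,

$$b=\frac1{1+(1-c)q}+o_P(1)=\frac1{1+c+(1-c)T_1}+o_P(1).$$

Now $\mathbb Eb^2\to(1+c)^{-2}$ forces $T_1\to0$, and hence $t_1\to0$.

Lemmas 3 and 4 then give $q\to m_1$, $\|h\|^2\to cm_1$ and $\|K\|/N\to0$. By Equation 11, $\delta\to0$ and $u^TKh=\|Ku\|\,o_P(1)$. Equation 12 therefore yields

$$\|w\|^2=\frac{2m_2+T_2}{(1+2m_1)^2}\,(1+o_P(1)),\qquad\text{while}\qquad\mathcal V(1)=\frac{2m_2}{(1+2m_1)^2}.$$

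By (i), $T_2\to0$, and (ii) gives (C1).

### C.2 Condition (C2)

Let $c<1$ and $\theta^2=N$. Write $\Gamma=\Gamma_1+\Gamma_2$ for the two terms in Equation 3. Since (C1) holds, Equation 9 and (i) show that $\|w\|^2-\mathcal V(\theta)\to0$ in $L^1$. So $\mathbb E[\|w\|^2\mid S]$ is uniformly integrable.

**The first term.** Given $S$, negate the component of $\xi$ orthogonal to $K^{1/2}u$. This preserves the law of $\xi$ and the values of $\delta$ and $\tau$. By Equation 12, the average of the old and new values of $w$ is $(1-b)Ku/q$.

On the event $\delta\ge0$ we have $\beta\ge1$, so Equation 13 gives

$$1-b\ge\frac{1-b^2}2\ge\frac{N\tau q}{2(1+N\tau q)}\ge\frac{\tau q}{2\rho}.$$

By convexity and the symmetry of $\xi$,

$$\mathbb E[\|w\|^2\mid S]\ge\frac{\|Ku\|^2}{q^2}\,\mathbb E[(1-b)^2\mid S]\ge\frac{\mathbb E\tau^2}8\,\Gamma_1\ge\frac{(1-c)^2}8\,\Gamma_1 .$$

Hence $\Gamma_1$ is uniformly integrable.

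**The second term.** Let $g\in\mathbb R^M$ be an independent standard Gaussian vector. Given $S$, apply Gaussian integration by parts, $\mathbb E[g^TF(g)]=\mathbb E[\operatorname{div}F(g)]$, to

$$F(g)=\frac{Kg}{g^T(K+I/N)g}.$$

This is valid for $M\ge3$, since $F$ is $O(\|g\|^{-1})$ and its derivatives are $O(\|g\|^{-2})$. Integrate out the radius using $\mathbb E\|g\|^{-2}=1/(M-2)$. Then average over $S$, using invariance to replace $g/\|g\|$ by $u$. The result is

$$M\,\mathbb E\Gamma_2=(M-2)\,\mathbb E\frac q\rho+2\,\mathbb E\left[\Gamma_1+\frac q{N\rho^2}\right]\le M+2\,\mathbb E\Gamma_1 .$$

Thus $\mathbb E\Gamma_2\le1+o(1)$. Lemmas 3 and 4 give $\Gamma_2\to1$, so by (i) this convergence holds in $L^1$. Therefore $\Gamma$ is uniformly integrable, which is (C2). $\square$
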